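# The Sample Complexity of Online Reinforcement Learning with Value Functions and Pairwise Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Modeling density ratios allows online reinforcement learning without Bellman completeness. Suppose that $Q^*$ is realizable and the coverability coefficient is $C$. Amortila, Foster, Jiang, Sekhari and Xie (2024) find an $\epsilon$-optimal policy with $\tilde O(C/\epsilon^2)$ episodes if ratios to *mixtures* of policies are realizable. They need $\tilde O(C^2/\epsilon^4)$ episodes if only ratios between *pairs* of policies are. Whether the two assumptions give the same rate was left open.

We prove that they do not. With pairwise ratios, every learner needs $\Omega(C^{4/3}/\epsilon^{7/3})$ episodes, already at horizon four. We also give an algorithm that uses $\tilde O(C^{3/2}/\epsilon^{5/2})$ episodes, suppressing horizon and log-cardinality factors. This rate is optimal among learners that use transitions separately. For learners that use whole trajectories, we locate the exponent in $[7/3,5/2]$.

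## 1 Introduction

Guarantees for value-based exploration usually require Bellman completeness, meaning that the value class is closed under Bellman backups. Adding a single function to the class can destroy this property. Offline reinforcement learning (RL) offers an alternative, in which a second class models ratios of occupancy measures and both classes only need to be realizable (Xie and Jiang, 2020; Uehara et al., 2020).

Amortila et al. (2024a) brought this approach online with the GLOW algorithm. They assume coverability $C$ and a value class $\mathcal F\ni Q^*$, and prove two bounds. Their basic assumption is that a class $\mathcal W$ contains the occupancy ratio of every pair of greedy policies. It gives
$$\tilde O\big(H^4C^2\epsilon^{-4}\log(|\mathcal F||\mathcal W|/\delta)\big)$$
episodes. If $\mathcal W$ also contains ratios to mixtures of policies, the bound becomes $\tilde O(H^2C\epsilon^{-2}\log(|\mathcal F||\mathcal W|/\delta))$. The gap between these bounds leaves a basic question open:

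> *Do pairwise density ratios suffice to learn at the rate $1/\epsilon^2$?*

The quartic bound comes from building mixture ratios out of pairwise ones and taking a union bound over all the results. Even if mixtures have a price, this may overstate it. We therefore also ask:

> *How many episodes does it really cost to have only pairwise ratios?*

We make two contributions.

- **A separation.** The answer to the first question is no. On instances with $H=4$ and polylogarithmic $\log|\mathcal F|$ and $\log|\mathcal W|$, every learner needs $\Omega(C^{4/3}/\epsilon^{7/3})$ episodes.
- **A faster algorithm and a matching bound.** We reduce $C^2/\epsilon^4$ to $C^{3/2}/\epsilon^{5/2}$. Like GLOW, our algorithm never links different transitions of an episode. We prove that both exponents are optimal for such algorithms.

### 1.1 Related Work

**Coverability.** Xie et al. (2023) introduced coverability and obtained the rate $C/\epsilon^2$ under Bellman completeness. Amortila et al. (2024b) developed exploration objectives based on it. The closest work to ours is Amortila et al. (2024a), whose setting we adopt.

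**Density ratios.** Offline guarantees from realizable ratios include Xie and Jiang (2020), Uehara et al. (2020) and van der Laan and Kallus (2026). There the denominator is a fixed data distribution. Online, it is a mixture chosen by the learner, which creates the difficulty studied here.

**Techniques that we borrow.** Moment tests with a quadratic penalty appear in Dikkala et al. (2020) and in GLOW. Xie and Jiang (2021) build tests from pairs of value functions. Weighting a point by the inverse number of sets covering it is classical (Karp and Luby, 1983; Veach and Guibas, 1995). Sharing the cost of a representation among tasks follows Baxter (2000). Our lower bound uses the small intersections of polynomial graphs (Nisan and Wigderson, 1994) and the limited independence of random polynomials (Shamir, 1979).

## 2 Preliminaries

We consider an episodic Markov decision process (MDP) with countable state and action spaces $\mathcal X,\mathcal A$ and horizon $H$. Rewards are nonnegative and sum to at most one in each episode.

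A policy $\pi$ has expected return $J(\pi)$ and occupancy measures $d_h^\pi(x,a)=\mathbb P^\pi(x_h=x,a_h=a)$. We write $Q^*,V^*,J^*$ for the optimal values. A policy is $\epsilon$-optimal if $J(\pi)\ge J^*-\epsilon$.

## 3 The Pairwise Density Ratio Model

Write $z=(h,x,a)$. The learner receives a finite class $\mathcal F$ of functions $z\mapsto[0,1]$ and a finite class $\mathcal W$ of functions $z\mapsto[0,\infty]$. Each $f\in\mathcal F$ has a greedy policy $\pi_f$, with ties broken in a fixed order. Define
$$d_f(z)=\tfrac1H\,d_h^{\pi_f}(x,a),\qquad w_{f/f'}=d_f/d_{f'}.$$
As in Amortila et al. (2024a), $0/0=1$ and $c/0=\infty$ for $c>0$.

We distinguish two kinds of learner. Both may be adaptive and randomized, and both may output any policy.

- A **general learner** plays arbitrary history-dependent policies and observes whole trajectories.
- A **transition learner** chooses a Markov policy and a step $h$ for each episode, and observes only $(x_h,a_h,r_h,x_{h+1})$.

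### 3.1 Motivation

Pairwise ratios determine mixture ratios. On the support of $d_g$, the ratio of $d_g$ to the average of $d_{f_1},\dots,d_{f_k}$ is $k/\sum_jw_{f_j/g}$. However, naming this function takes $k\log|\mathcal W|$ bits, and exploration may need $k\approx C/\epsilon$ policies. Our results show that a transition learner must pay a factor $\sqrt k$, and need not pay more.

Transition learners model methods that keep a separate dataset for each step, GLOW included. Filling these datasets from separate episodes costs a factor $H$.

### 3.2 Notation Guide

Let $V_{f,h}(x)=\max_af(h,x,a)$, $V_{f,H+1}=0$ and $v(f)=\mathbb E\,V_{f,1}(x_1)$.

A *draw from $f$* picks $h$ uniformly, runs $\pi_f$, and records $(z,r_h,x_{h+1})$. Thus $z\sim d_f$. The Bellman residual of $g$ on a draw is
$$\ell_g=g(z)-r_h-V_{g,h+1}(x_{h+1})\in[-2,1].$$
It satisfies $\mathbb E[\ell_{Q^*}\mid z]=0$.

We set $\iota=\log(2|\mathcal F||\mathcal W|HC/(\epsilon\delta))$. Appendix A lists the remaining parameters.

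## 4 Meta Algorithm and Methodology

The outer algorithm repeatedly thins out the functions that look at least as promising as $Q^*$.

**Algorithm 1 (Meta algorithm).**

1. Estimate every $v(f)$ from $\lceil c_1\iota/\epsilon^2\rceil$ initial states. Sort $\mathcal F$ by decreasing estimate.
2. Let $N_j=0.95^j|\mathcal F|$. For $j=0,1,\dots$, up to and including the first $j$ with $N_j<1$:
   - Let $\mathcal G$ be the first $\lceil N_j/2\rceil$ surviving functions, or all survivors if there are fewer. Leave the loop if there are none.
   - Add $\lceil c_1\iota\rceil$ independent uniform members of $\mathcal G$ to a candidate list.
   - Run Algorithm 2 on $\mathcal G$ independently $\lceil c_1\iota\rceil$ times. Delete every rejected function.
3. Estimate each candidate's return from $\lceil c_1H^2\iota/\epsilon^2\rceil$ draws. Output the greedy policy of the best candidate.

### 4.1 Detailed Explanation of Methodology

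To reject $g$, we need a test function that correlates with $\ell_g$. Useful tests are assembled from many members of $\mathcal W$, so searching for them with noisy residuals is expensive. We search with a less noisy label and use the residual only for validation.

**Contrasts.** For $g$ and a *reference* $f\in\mathcal F$, a *mask* is a function
$$\chi(z)=2^{-j}\,\mathbf 1\{h\le l\}\quad\text{or}\quad\chi(z)=2^{-j}\,\mathbf 1\{h\ge l,\ g(z)>f(z)\},$$
where $l\in[H]$ and $j$ is an integer with $1\le j\le\log_2(8H/\epsilon)$. Its *contrast* is
$$Y=\chi\,(\ell_g-\ell_f)\in[-1,1].$$
The reward cancels in $Y$. When $f=Q^*$, the contrast has the same conditional mean as $\chi\ell_g$. For the functions we need to reject, some mask also gives $\mathbb E|Y|=O(H)\,\mathbb EY$ (Lemma C.1). Since $Q^*$ is unknown, we try every reference.

**Regions.** Associate with $f$ the region under its density,
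$$R_f=\{(z,y):0<y\le d_f(z)\}.$$
It has measure one under the product of counting and Lebesgue measure.

A *sample from a list* $(f_1,\dots,f_r)$ consists of a uniform index $i$, a draw from $f_i$, and an independent uniform $u\in(0,1]$. Given $i$, the unobserved point $\omega=(z,u\,d_{f_i}(z))$ is uniform on $R_{f_i}$.

For $w\in\mathcal W$ and a sequence $\mathcal L$ in $\mathcal W$, define
$$\sigma[w,\mathcal L]=\mathbf 1\{u\le w(z)\}\prod_{w'\in\mathcal L}\mathbf 1\{u>w(z)w'(z)\},$$
with $0\cdot\infty=0$. If $w=w_{g/f_i}$ and $\mathcal L=(w_{f/g})_{f\in S}$, then almost surely
$$\sigma[w,\mathcal L]=\mathbf 1\Big\{\omega\in R_g\setminus\bigcup_{f\in S}R_f\Big\}.\tag{4.1}$$

**Wide and deep tests.** We sample from a *wide* list of $k$ functions and from a *deep* list of $s$ functions, where $s$ is of order $H\sqrt k$. The wide list detects errors that $g$ shares with a few rare policies. The deep list detects errors that are spread over many policies.

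A *wide test* is specified by a sequence $\mathcal L$ of length at most $2s$ and by at most $s$ indices $i$. Each chosen index has a function $w_i\in\mathcal W$ and a prefix $\mathcal L_i$ of $\mathcal L$. The test is $\phi=\sigma[w_i,\mathcal L_i]$ on samples with a chosen index, and zero otherwise.

A *deep bundle* consists of $k$ tests. Position $t\in[k]$ has a sequence $\mathcal L_t$ of length at most $2s$ and a prefix $\mathcal L_t'$. For every $i\in[s]$, it also has a function $w_{t,i}\in\mathcal W$ and a bit $e_{t,i}$. On samples with index $i$,
$$\phi_t=e_{t,i}\,\frac{\sigma[w_{t,i},\emptyset]-\sigma[w_{t,i},\mathcal L_t']+\sigma[w_{t,i},\mathcal L_t]}{\max\{1,\sum_{t'}\sigma[w_{t',i},\emptyset]\}}.\tag{4.2}$$
The denominator is expensive to describe, but $k$ tests share it.

We regard a wide test as a bundle of size one. Every bundle satisfies $\phi_t\ge0$ and $\sum_t\phi_t\le1$.

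**Fitting and validation.** The penalty of a test and mask is
$$\mathrm{pen}=\beta\phi|Y|+\lambda\phi^2.$$
The pair is *certified* if the training average of $\phi Y-2\,\mathrm{pen}$ is at least $2\mu$.

**Algorithm 2 (Contrast fitting and validation on $\mathcal G$).**

1. Draw the wide and deep lists i.i.d. uniformly from $\mathcal G$. From each, collect $n$ training samples and $n$ validation samples.
2. For each $g\in\mathcal G$, form a batch $(g_1,\dots,g_k)$. Place $g$ at a uniform position and fill the other positions i.i.d. uniformly from $\mathcal G$. Then, for each reference $f\in\mathcal F$:
   - Choose a wide test and a mask for $(g,f)$, certified if possible.
   - Choose a deep bundle and masks for the pairs $(g_t,f)$ that maximize the number of certified positions. Break ties without using the position of $g$. Keep the test and mask at that position.
3. Reject $g$ if one of its $2|\mathcal F|$ pairs $(\phi,\chi)$ satisfies, on the corresponding validation set,
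$$\widehat{\mathbb E}\big[\phi\chi\ell_g-\tfrac\lambda2\phi^2\big]>\mu/2.\tag{4.3}$$

## 5 Theoretical Results and Analysis

### 5.1 Assumptions

**Assumption 5.1 (Realizability).** We have $Q^*\in\mathcal F$, and $w_{f/f'}\in\mathcal W$ for all $f,f'\in\mathcal F$.

If ratios are realized separately at each step, take the product of the stepwise classes. This multiplies $\log|\mathcal W|$ by at most $H$.

**Assumption 5.2 (Coverability).** The learner knows a number $C$ such that, for all $h$,
$$\sum_{x,a}\max_{f\in\mathcal F}d_h^{\pi_f}(x,a)\le C.$$

The left side equals $\inf_\nu\max_f\|d_h^{\pi_f}/\nu\|_\infty$, the usual coverability coefficient (Xie et al., 2023).

### 5.2 Sample Complexity Results

**Theorem 5.3.** Let $\epsilon,\delta\in(0,1)$. Under Assumptions 5.1 and 5.2, Algorithm 1 returns a $2\epsilon$-optimal policy with probability at least $1-\delta$. It is a transition learner and uses
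$$O\big(H^6C^{3/2}\,\iota^3\,\epsilon^{-5/2}\big)$$
episodes.

**Theorem 5.4.** There is an absolute constant $c>0$ with the following property. Let $C\ge2$ and $0<\epsilon\le c/C$. Consider either

- **(a)** general learners using at most $c\,C^{4/3}\epsilon^{-7/3}$ episodes, or
- **(b)** transition learners using at most $c\,C^{3/2}\epsilon^{-5/2}$ episodes.

In each case there are classes with $\log(|\mathcal F||\mathcal W|)=O(\log^2(C/\epsilon))$ and a family of finite MDPs with $H=4$ that satisfy Assumptions 5.1 and 5.2. Every such learner, on some MDP of the family, fails to return an $\epsilon$-optimal policy with probability at least $1/2$.

**Remark 5.5.** Part (a) with $C=2$ rules out every bound of the form
$$\mathrm{poly}\big(H,C,\log|\mathcal F|,\log|\mathcal W|,\log(1/\epsilon)\big)/\epsilon^2.$$
Pairwise realizability is therefore statistically weaker than mixture realizability. Part (b) matches Theorem 5.3 in both $C$ and $\epsilon$.

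## 6 Discussion and Conclusion

Pairwise density ratios do not support the rate $1/\epsilon^2$, even when $Q^*$ is realizable. For transition learners the optimal exponent is $5/2$. Our results have two limitations.

- For general learners we do not determine the exponent within $[7/3,5/2]$. In our hard instance, an earlier state of an episode can help to interpret a later one. This is why part (a) is weaker than part (b).
- Our upper bound has higher powers of $H$ and $\iota$ than that of GLOW. Like GLOW, our algorithm is not computationally efficient.

## Appendix A. Notation Table

| Notation | Value | Role |
|---|---|---|
| $\eta$ | $10^{-3}$ | slack |
| $\gamma,\ \kappa$ | $\epsilon/(4H),\ 16H$ | mean and relative size of a contrast |
| $k$ | $\lceil\kappa C/(\eta^2\gamma)\rceil$ | length of the wide list and of a batch |
| $s$ | $\lceil\kappa\sqrt k/\eta^2\rceil$ | length of the deep list |
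| $\beta,\ \lambda$ | $\eta/\kappa,\ 1/(\kappa\sqrt k)$ | penalty weights |
| $\mu$ | $\gamma/(12k)$ | score threshold |
| $n$ | $\lceil c_0\kappa^2\sqrt k\,\iota/\mu\rceil$ | sample size |
| $\theta,\ m$ | $\sqrt k/\kappa,\ \lfloor\eta\theta/\kappa\rfloor$ | used only in the analysis |

We first fix a sufficiently large absolute constant $c_1$, and then a sufficiently large $c_0$. Note that $m\le s$ and $\beta+\lambda\le1$.

## Appendix B. Auxiliary Lemmas

**Lemma B.1 (Bernstein's inequality).** Let $X$ take values in an interval of length $4$. With probability at least $1-2e^{-\Lambda}$, the average of $n$ independent copies satisfies
$$|\widehat{\mathbb E}X-\mathbb EX|\le\sqrt{2\Lambda\,\mathbb EX^2/n}+3\Lambda/n.$$

**Lemma B.2.** If $N\sim1+\mathrm{Bin}(k-1,p)$ with $p>0$, then
$$\mathbb E\Big|\frac{kp}N-1\Big|\le\frac1{\sqrt{kp}},\qquad\mathbb E\frac1N\le\frac1{kp},\qquad\mathbb E\frac1{N^2}\le\frac2{(kp)^2}.$$

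*Proof.* Let $N_0\sim\mathrm{Bin}(k,p)$. Then $\mathbb P(N=j)=j\,\mathbb P(N_0=j)/(kp)$. The first expectation is therefore at most $\mathbb E|N_0-kp|/(kp)\le(kp)^{-1/2}$. The second equals $\mathbb P(N_0\ge1)/(kp)$. The third is at most $2\,\mathbb E[1/(N_0+1)]/(kp)$, and we apply the second bound with $k+1$ in place of $k$. ∎

## Appendix C. Proof of the Upper Bound

Call $g$ *overrated* if $v(g)\ge J^*-\epsilon/2$ and $J(\pi_g)\le J^*-\epsilon$. All contrasts in this appendix use the reference $Q^*$.

**Lemma C.1 (Contrasts have little noise).** Every overrated $g$ has a mask such that, on a draw from $g$,
$$\mathbb EY\ge\gamma,\qquad\mathbb E|Y|\le\kappa\gamma.$$

*Proof.* Along a trajectory of $\pi_g$, put
$$D_h=(g-Q^*)(h,x_h,a_h),\qquad U_h=(V_{g,h}-V_h^*)(x_h),$$
with $D_{H+1}=U_{H+1}=0$. Since $\pi_g$ is greedy, $U_h\le D_h$. At step $h$, the difference $\ell_g-\ell_{Q^*}$ equals $\Delta_h=D_h-U_{h+1}$.

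Let $\Gamma\le2H$ be the maximum of $\mathbb E\sum_h\chi_h\Delta_h$ over the masks with the factor $2^{-j}$ removed. The all-ones mask gives $\Gamma\ge v(g)-J(\pi_g)\ge\epsilon/2$.

We have $\mathbf 1\{D_h>0\}\Delta_h\ge D_h^+-D_{h+1}^+$. Summing over $h\ge l$ gives
$$\mathbb EU_l^+\le\mathbb ED_l^+\le\Gamma.$$
We also have $\Delta_h\ge U_h-U_{h+1}$. Summing over $h<l$ gives
$$\mathbb ED_l\ge\mathbb EU_l\ge\mathbb EU_1-\Gamma\ge-2\Gamma.$$
Since $|x|=2x^+-x$, both $\mathbb E|D_l|$ and $\mathbb E|U_l|$ are at most $4\Gamma$. Hence $\mathbb E|\Delta_h|\le8\Gamma$ for every $h$.

Scale a maximizing mask by $2^{-j}$, where $2^{-j}\Gamma\in[\epsilon/4,\epsilon/2)$. This $j$ is in the allowed range. Averaging over the uniform step gives $\mathbb EY\ge\epsilon/(4H)$ and $\mathbb E|Y|\le4\epsilon=\kappa\gamma$. ∎

With expectations taken over one sample from the relevant list, call a test and mask

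- *strong* if $\mathbb E[\phi Y-3\,\mathrm{pen}]\ge3\mu$;
- *useful* if $\mathbb E[\phi Y-\mathrm{pen}]\ge\mu$.

Let $p(\omega)$ be the fraction of $f\in\mathcal G$ with $\omega\in R_f$, and let $C_g=\int_{R_g}1/p$. The average of $C_g$ over $\mathcal G$ is the measure of $\bigcup_{f\in\mathcal G}R_f$, which is at most $C$. So at least $7/8$ of $\mathcal G$ is *regular*, meaning $C_g\le8C$.

**Lemma C.2 (A strong test exists).** Fix a regular, overrated $g$ at position $t$ of a batch. Use the mask from Lemma C.1, and set $w_{t',i}=w_{g_{t'}/f_i}$ for all $t',i$ in (4.2).

With probability at least $0.92$ over the two lists and the rest of the batch, either some wide test is strong, or some choice of $\mathcal L_t,\mathcal L_t',(e_{t,i})_i$ makes $\phi_t$ strong.

*Proof.* Put $y(z)=\mathbb E[Y\mid z]$ and $\bar y(z)=\mathbb E[|Y|\mid z]\le1$, and view both as functions of $\omega$. Then $\int_{R_g}y\ge\gamma$ and $\int_{R_g}\bar y\le\kappa\gamma$.

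*Step 1: heavy functions.* Define
$$b(f)=\int_{R_g\cap R_f}\bar y/p.$$
Its average over $\mathcal G$ is at most $\kappa\gamma$. Call $f$ *heavy* if $b(f)>\theta\kappa\gamma$, and *light* otherwise. At most a fraction $1/\theta$ of $\mathcal G$ is heavy.

Let $p_*(\omega)\le1/\theta$ be the fraction of $\mathcal G$ that is heavy and whose region contains $\omega$. The wide list has at most $k/\theta\le\eta^2s$ heavy entries in expectation. So it has at most $s$ of them with probability at least $1-\eta^2$.

Draw an auxiliary list $S$ of $m$ independent uniform members of $\mathcal G$, and set
$$B=\Big(R_g\cap\bigcup_{f\text{ heavy, in the wide list}}R_f\Big)\setminus\bigcup_{f\in S}R_f.$$

*Step 2: the two tests.* Let $\mathcal L$ list the ratios $w_{f/g}$, first for $f\in S$ and then for the heavy entries of the wide list. Let $\mathcal L'$ be the prefix belonging to $S$.

At a heavy entry $f_i$, the wide test $\phi$ uses $w_{g/f_i}$ and the prefix of $\mathcal L$ preceding that entry. By (4.1), the resulting sets partition $B$. Therefore
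$$k\,\mathbb E[\phi Y]=\int_By,\qquad k\,\mathbb E[\mathrm{pen}]=\beta\int_B\bar y+\lambda|B|.$$

The deep test uses $\mathcal L$, $\mathcal L'$ and $e_{t,i}=\mathbf 1\{f_i\text{ is light}\}$. From now on, $f_i$ denotes an entry of the deep list. Let $N(\omega)$ count the batch positions whose regions contain $\omega$. By (4.1),
$$k\,\mathbb E[\phi_tY]=\frac1s\sum_{i:\,f_i\text{ light}}\ \int_{(R_g\setminus B)\cap R_{f_i}}\frac kN\,y.$$
Both tests belong to their classes whenever the wide list has at most $s$ heavy entries.

*Step 3: the total signal.* Define
$$G(f)=\mathbf 1\{f\text{ is light}\}\int_{(R_g\setminus B)\cap R_f}y/p.$$
Its average over $\mathcal G$ is $\bar G=\int_{R_g\setminus B}y\,(1-p_*/p)$. It follows that
$$k\,\mathbb E[\phi Y]+k\,\mathbb E[\phi_tY]\ge\gamma-E_1-E_2-E_3,$$
where
$$E_1=\int_{R_g\setminus B}\bar y\,\frac{p_*}p,\qquad E_2=\Big|\frac1s\sum_iG(f_i)-\bar G\Big|,\qquad E_3=\frac1s\sum_i\int_{R_g\cap R_{f_i}}\bar y\,\Big|\frac kN-\frac1p\Big|.$$
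Write $\mathbf E$ for expectation over the lists, the batch and $S$.

A point of $R_g$ lies outside $B$ with probability at most $(1-p_*)^k+mp$. Since $p_*(1-p_*)^k\le1/k$,
$$\mathbf EE_1\le C_g/k+m\kappa\gamma/\theta\le2\eta\gamma.$$

We have $|G|\le b$, and $G$ vanishes on heavy functions. The average of $G^2$ is thus at most $\theta\kappa^2\gamma^2$. The deep list is independent of $B$, so
$$\mathbf EE_2\le\kappa\gamma\sqrt{\theta/s}\le\eta\gamma.$$

For $\omega\in R_g$, we have $N(\omega)\sim1+\mathrm{Bin}(k-1,p(\omega))$, independently of the deep list. Lemma B.2 and Cauchy–Schwarz give
$$\mathbf EE_3\le\int_{R_g}\frac{\bar y}{\sqrt{kp}}\le\sqrt{\kappa\gamma C_g/k}\le3\eta\gamma.$$

*Step 4: the penalties.* We have $\mathbf E|B|\le\int_{R_g}(1-p)^m\le C_g/(m+1)$, and $m+1\ge\eta\sqrt k/\kappa^2$. For the wide test, the mean of $k\,\mathbb E[\mathrm{pen}]$ is therefore at most
$$\beta\kappa\gamma+\frac{8\lambda C}{m+1}\le9\eta\gamma.$$
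For the deep test, Lemma B.2 bounds the same quantity by
$$\beta\int_{R_g}\bar y\,p\,\mathbf E\frac kN+\lambda\int_{R_g}p\,\mathbf E\frac k{N^2}\le\beta\kappa\gamma+\frac{2\lambda C_g}k\le2\eta\gamma.$$

*Step 5: conclusion.* The two values of $k\,\mathbb E[\phi Y-3\,\mathrm{pen}]$ sum to at least $\gamma-E$, where $E\ge0$ and
$$\mathbf EE\le(2+1+3+27+6)\,\eta\gamma=39\eta\gamma.$$
By Markov's inequality, $E\le\gamma/2$ with probability at least $1-78\eta$. On that event one of the tests has score at least $\gamma/(4k)=3\mu$. Finally, $78\eta+\eta^2<0.08$. ∎

**Lemma C.3 (Fitting finds useful tests).** Fix the lists and a batch. Consider bundles of size $\tau=1$ (wide) or $\tau=k$ (deep). With probability at least $0.99$ over the training set, the following holds. If some bundle with masks has $\tau_0$ strong positions, then the fitted one has at least $\tau_0-\tau/50$ useful positions.

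*Proof.* Fix a bundle, its masks and a subset $I$ of positions. Set
$$U=\sum_{t\in I}\phi_tY_t,\qquad P=\sum_{t\in I}\mathrm{pen}_t,\qquad X=U-2P.$$
Since $\sum_t\phi_t\le1$, we have $U^2\le|U|\le P/\beta$ and $P\le1$. Thus $X\in[-3,1]$ and $X^2\le10P/\beta$. By Lemma B.1, with probability at least $1-2e^{-\Lambda}$,
$$|\widehat{\mathbb E}X-\mathbb EX|\le\mathbb EP+\frac{8\Lambda}{\beta n}.$$

Each position is specified by a mask and by $O(s)$ members of $\mathcal W$, indices, prefix lengths and bits. So there are $e^{O(\tau s\iota)}$ choices of bundle, masks and subset. A union bound with $\Lambda=O(\tau s\iota)$ covers all of them with probability $0.99$.

For large $c_0$, we have $8\Lambda/(\beta n)\le\tau\mu/100$. For every choice, then,
$$\mathbb E[U-3P]-\frac{\tau\mu}{100}\le\widehat{\mathbb E}[U-2P]\le\mathbb E[U-P]+\frac{\tau\mu}{100}.$$

Apply the left inequality to the strong but uncertified positions of the given bundle. It shows that there are at most $\tau/100$ of them. The fitted bundle therefore has at least $\tau_0-\tau/100$ certified positions. Apply the right inequality to its certified positions that are not useful. Again there are at most $\tau/100$. ∎

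**Lemma C.4 (Validation).** A fixed test and mask, for any reference, reject $Q^*$ with probability at most $e^{-\lambda n\mu/2}$. A useful test and mask for $g$ reject $g$ with probability at least $0.9$.

*Proof.* Let $X=\phi\chi\ell_g-\frac\lambda2\phi^2$, and note that $|\chi\ell_g|\le1$.

If $g=Q^*$, then $\phi\chi\ell_g$ has mean zero given $(i,u,z)$. Hoeffding's lemma gives $\mathbb Ee^{\lambda X}\le1$, and Markov's inequality gives the first claim.

For a useful pair, $\mathbb E[\phi\chi\ell_g]=\mathbb E[\phi Y]$. Hence $\mathbb EX\ge\mu+\frac\lambda2\mathbb E\phi^2$. Also
$$\mathbb EX^2\le\tfrac94\mathbb E\phi^2\le\tfrac9{2\lambda}\mathbb EX.$$
By Chebyshev's inequality, (4.3) fails with probability at most $18/(\lambda n\mu)$. Since $\lambda n\mu\ge c_0\kappa\iota$, this is at most $0.1$. ∎

**Lemma C.5 (Progress).** Suppose that at least $3/4$ of $\mathcal G$ is overrated. Then Algorithm 2 rejects at least a tenth of $\mathcal G$ with probability at least $1/10$.

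*Proof.* Draw $g$ uniformly from $\mathcal G$. It is regular and overrated with probability at least $5/8$. By Lemma C.2, either the wide alternative or the deep alternative then occurs with probability at least $\frac12\cdot\frac58\cdot0.92>0.28$.

Under this draw, the batch is i.i.d., and the position of $g$ is uniform and independent of the batch. The deep tests that Lemma C.2 supplies at different positions share a denominator, so they form one bundle.

In either case, there is a bundle whose expected fraction of strong positions is at least $0.28$. By Lemma C.3, $g$ receives a useful test with probability at least $0.28-0.02-0.01=0.25$. By Lemma C.4, the expected rejected fraction exceeds $1/5$. This fraction is at most one, so the claim follows. ∎

**Proof of Theorem 5.3.** There are $O(\iota)$ rounds and $O(\iota^2)$ calls to Algorithm 2. By Hoeffding's inequality, Lemmas C.4 and C.5, and a union bound, the following all hold with probability at least $1-\delta$.

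1. All estimates of $v$ are accurate to $\epsilon/4$, and all estimated returns to $\epsilon/2$.
2. $Q^*$ is never rejected.
3. Whenever at least a quarter of $\mathcal G$ has an $\epsilon$-optimal greedy policy, one such function becomes a candidate.
4. Whenever at least $3/4$ of $\mathcal G$ is overrated, at least a tenth of $\mathcal G$ is deleted.

Suppose that the premise of item 3 never holds. We claim that at most $N_j$ survivors precede $Q^*$ at the start of round $j$. This is true for $j=0$.

If $Q^*\in\mathcal G$, then at most $N_j/2\le N_{j+1}$ survivors precede it. Otherwise, all $\lceil N_j/2\rceil$ members of $\mathcal G$ precede it, and item 1 gives $v(g)\ge J^*-\epsilon/2$ for each. At least $3/4$ of them are then overrated. By item 4, at least $0.05N_j$ are deleted, which proves the claim.

In the last round $N_j<1$, so $\mathcal G=\{Q^*\}$. The premise of item 3 then holds, a contradiction. Hence some candidate is $\epsilon$-optimal, and the output is $2\epsilon$-optimal.

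Each call uses $4n$ episodes. Since $k=O(H^2C/\epsilon)$,
$$n=O\big(\kappa^2k^{3/2}\iota/\gamma\big)=O\big(H^6C^{3/2}\iota\,\epsilon^{-5/2}\big).$$
The remaining steps use $O(H^2\iota^3/\epsilon^2)$ episodes. ∎

## Appendix D. The Necessity of a Super-Quadratic Rate

We now prove Theorem 5.4. Each policy in the class will have a rare private set of states, and only the rewards there identify the best policy. A pairwise ratio describes just one small piece of a private set. A learner that cannot recognize the whole set must detect these rewards through the noise of all other states.

### D.1 The Instances

Let $K=C/(80\epsilon)$. Choose a prime $q$ and an integer $M$ as follows.

- In case (a), take $q\in[K^{2/3}/2,K^{2/3}]$ and $M=\lfloor\sqrt q\rfloor$.
- In case (b), take $q\in[K^{1/2}/2,K^{1/2}]$ and $M=q$.

In both cases $qM\le K$ and $qM=\Theta(K)$. Put $\alpha=1/M$ and $\rho=C/(4q)$. For small enough $c$, the hypothesis $\epsilon\le c/C$ ensures that $\rho\le1$ and that $q$ exceeds any prescribed constant. Below, $o(1)$ refers to $q\to\infty$.

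Take a prime $L\in[q^{20},2q^{20}]$ and let $D=\lceil2\log_2q\rceil$. The actions are $0,\dots,q^8-1$. At steps 1–3, the dynamics read them modulo $q$.

A *line* is a function $g(i)=bi+b'$ on $\mathbb F_q$, with slope $b$. Let $\mathcal I$ be the set of the $qM$ lines with $b'\in\{0,\dots,M-1\}$.

An instance consists of a line $g^*\in\mathcal I$, a password $a^*\in\mathcal A$, and a collection of *keys*. A key is a polynomial over $\mathbb F_L$ of degree less than $D$. There is a key $\psi_{b,i}$ for each slope $b$ and context $i\in\mathbb F_q$, and a key $\psi_{g,i}$ for each line $g$ and context $i$.

**States.** There is an absorbing sink with no reward. Every other step-2 state consists of a context $i$ and one coordinate in $\mathbb F_L^2$ for each slope. Every other step-3 state consists of a context and one such coordinate for each of the $q^2$ lines. A coordinate is *flagged* if it lies on the graph of its key for that context.

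**Dynamics.**

1. With probability $\rho$ the episode is *active* and begins at a start state. Otherwise it begins in the sink.
2. After action $b$ at the start state, draw a uniform context, independent uniform coordinates, and $Z\sim\mathrm{Ber}(\alpha)$. If $Z=1$, *plant* coordinate $b$ by redrawing it uniformly on the graph of its key. This gives the step-2 state.
3. After action $a$ at a step-2 state with context $i$, draw a fresh uniform context and independent coordinates. If $g(i)\ne a$, coordinate $g$ is uniform. If $g(i)=a$, it is uniform on its graph when the slope of $g$ was flagged, and uniform off its graph otherwise. This gives the step-3 state.
4. Suppose that exactly one line $g$ is flagged at step 3. With probability $1/2$, move to the state $\mathrm{lock}(g)$ with no reward. Otherwise pay $\frac12\mathbf 1\{g=g^*\}$ and move to the sink. If the number of flagged lines is not one, pay $\frac12\mathrm{Ber}(\frac12)$ and move to the sink.
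5. At $\mathrm{lock}(g)$, action $a$ pays $\frac12\mathbf 1\{g\ne g^*,\ a=a^*\}$.

A line $g$ *prescribes* its slope at the start state, and the action $g(i)$ at states with context $i$. To remove ties, the action prescribed by $g^*$ earns a bonus of $1/6$ with probability $1/L$ at each of steps 1–3. The total reward is at most one.

**Lemma D.1.** There are classes with $\log(|\mathcal F||\mathcal W|)=O(\log^2q)$ for which every instance satisfies Assumptions 5.1 and 5.2.

*Proof.* *Values.* We have $V^*(\mathrm{lock}(g))=\frac12\mathbf 1\{g\ne g^*\}$. Apart from bonuses, every non-sink step-3 state thus has value $1/4$, whatever its flags. At non-sink states with $h\le3$,
$$Q^*(h,x,a)=\frac14+\frac{3-h+\mathbf 1\{g^*\text{ prescribes }a\}}{6L}.$$
So $Q^*$ depends only on $(g^*,a^*)$. Let $\mathcal F$ contain these $q^9M$ functions.

The greedy policy of $(g,a)$ follows the prescriptions of $g$. It plays $a$ at $\mathrm{lock}(g')$ for $g'\ne g$. At $\mathrm{lock}(g)$ and in the sink, it plays the default action.

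*Occupancies.* A uniform coordinate is flagged with probability $1/L$. For each slope, exactly one line satisfies $g(i)=a$. Rule 3 therefore maps independent uniform coordinates to independent uniform coordinates when the action depends only on the context.

Let $\nu$ be the uniform distribution on the non-sink states of a step. At steps 2 and 3, the policy of $(g,a)$ reaches a non-sink state $x$ with probability
$$\rho\,\nu(x)\big(1-\alpha+\alpha L\,F_g(x)\big)>0.\tag{D.1}$$
Here $F_g$ indicates a flag on the slope of $g$ at step 2, and on $g$ itself at step 3. The occupancies at steps 1 and 4 do not depend on the keys.

*Ratios.* Two policies with the same line have ratio one at steps 2 and 3. Two distinct lines agree in at most one context. In every other context, (D.1) shows that the ratio is $0$, $1$ or $\infty$, depending only on the action. In the context of agreement, it depends on two keys per step.

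Thus each ratio is determined by two members of $\mathcal F$ and four keys. Including all possibilities gives $|\mathcal W|\le|\mathcal F|^2L^{4D}$.

*Coverability.* The sink contributes at most one at each step. The start state contributes $\rho q$. By (D.1), the non-sink states at steps 2 and 3 contribute at most $\rho(q+qM\alpha)=2\rho q$ per step.

At step 4, visits of policies to their own locks contribute at most $\rho qM(\alpha+1/L)/2\le\rho q$. Other lock visits contribute at most $\rho q^{10}/L\le\rho$. Each step therefore totals at most $1+2\rho q\le C$. ∎

### D.2 A Simplified Experiment

Draw $g^*$, $a^*$ and all keys independently and uniformly. Suppose that the learner uses
$$T\le T_0=\frac{q^2M^3}{1000\,C}\le q^5$$
episodes. Afterwards, run its output policy in one *evaluation episode*, conditioned on being active and on $Z=1$.

The *line of an active episode* is the unique line $g$ whose slope is the first action and for which $g(i)$ is the second action, where $i$ is the step-2 context. Let $\hat g$ be the line of the evaluation episode.

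Define the *simplified experiment* by three changes.

- All coordinates are uniform, except that when $Z=1$ we plant the chosen slope at step 2 and the episode's line at step 3.
- Rule 4 treats only a planted coordinate as flagged.
- There are no bonuses and no lock rewards.

The original and simplified experiments can be coupled to agree unless one of three events occurs: a uniformly drawn coordinate lands on its graph, a bonus is paid, or $a^*$ is played at a lock. The simplified experiment is independent of $a^*$. These events thus have total probability at most
$$(T+1)\Big(\frac{q+q^2+3}L+q^{-8}\Big)=o(1).\tag{D.2}$$

**Lemma D.2.** In the simplified experiment, $\mathbb P(\hat g=g^*)\le0.15+o(1)$.

*Proof.* Let $\mathbb P_g$ be the law when $g^*=g$. Let $\mathbb P_0$ be the law when the payment $\frac12\mathbf 1\{g=g^*\}$ is replaced by zero. The keys are random under both laws. Put $n_0=M^2/200$.

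*Step 1: most lines are tried rarely.* For $g\in\mathcal I$ with slope $b$, define an overflow event $O_g$.

- In case (a), $O_g$ occurs if more than $Mn_0$ active training episodes have slope $b$, or more than $n_0$ have line $g$.
- In case (b), let $p_e(g)$ be the probability that the policy of episode $e$ produces line $g$, given the step-2 keys, activity and $Z=1$. Then $O_g$ occurs if $\rho\sum_ep_e(g)>n_0$.

The expected number of active training episodes is at most $\rho T$, and $\sum_gp_e(g)\le1$. By Markov's inequality, the average of $\mathbb P_0(O_g)$ over $\mathcal I$ is at most $2\rho T/(qMn_0)\le0.1$. With $E_g=O_g\cup\{\hat g=g\}$, we obtain
$$\frac1{|\mathcal I|}\sum_{g\in\mathcal I}\mathbb P_0(E_g)\le0.1+o(1).\tag{D.3}$$

Now fix $g$. Halt the experiment as soon as an action (case (a)) or a policy (case (b)) causing overflow is chosen, before executing it. The halted experiment determines $E_g$.

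*Step 2: the relevant keys stay hidden.* Call the keys $\psi_{g,i}$ *secret*. In case (a), the keys $\psi_{b,i}$ are secret too. A key is *used* when a coordinate is planted on its graph. This is the only way that keys enter the simplified experiment.

For a fixed secret key, add up the conditional probabilities of use over the training episodes. In case (a), the sum is at most $Mn_0\cdot\alpha/q\le1$, because $M^2\le q$. In case (b), the step-3 context is fresh, so the sum is at most $n_0\alpha/q\le1$.

The number $X$ of training uses therefore satisfies $\mathbb E2^X\le e$. This gives $\mathbb P(X\ge D)\le e/q^2$. There are at most $2q$ secret keys, and the evaluation episode adds at most one use of each. With probability $1-o(1)$, no secret key is used more than $D$ times. Two uses share an abscissa with probability $O(T^2/L)=o(1)$.

A uniform polynomial of degree less than $D$ has independent uniform values at any $D$ distinct points. Sample these values only when they are needed. Then replacing every secretly planted coordinate by a uniform one changes either halted law by $o(1)$ in total variation.

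Call the resulting laws $\tilde{\mathbb P}_0$ and $\tilde{\mathbb P}_g$. We regard them as laws of the training observations, the non-secret keys and $\hat g$.

*Step 3: rewards reveal little.* In case (a), the conditional laws differ only at the step-3 outcome of an episode with line $g$. In such an episode, $Z$ has not affected any earlier observation. The outcomes (lock, reward $1/2$, reward $0$) have laws
$$\Big(\frac\alpha2,\frac{1-\alpha}2,\frac12\Big)\quad\text{and}\quad\Big(\frac\alpha2,\frac12,\frac{1-\alpha}2\Big).$$
Their Kullback–Leibler divergence is $\frac\alpha2\log\frac1{1-\alpha}\le\alpha^2$. There are at most $n_0$ such episodes.

In case (b), the conditional laws differ only when step 3 is observed. Additionally reveal whether the episode was inactive, and whether it had $Z=1$ with a line other than $g$. On either event the two laws agree.

On the remaining event, $x_3$ is uniform and independent of $Z$. The action depends only on $x_3$, because the policy is Markov. With $p=p_e(g)$, the outcome masses under $\tilde{\mathbb P}_0$ are
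$$\frac\rho2\big(\alpha p,\ 1-\alpha,\ 1-\alpha+\alpha p\big).$$
Under $\tilde{\mathbb P}_g$, the last two are exchanged. The divergence is
$$\frac{\rho\alpha p}2\log\Big(1+\frac{\alpha p}{1-\alpha}\Big)\le\rho\alpha^2p.$$

In both cases, the chain rule bounds the total divergence by $n_0\alpha^2=1/200$. Pinsker's inequality gives total variation at most $0.05$.

Together with Step 2, this yields
$$\mathbb P_g(\hat g=g)\le\mathbb P_g(E_g)\le\mathbb P_0(E_g)+0.05+o(1).$$
Averaging over $g$ and applying (D.3) completes the proof. ∎

**Proof of Theorem 5.4.** Let $\mathcal E$ be the event that the evaluation episode reaches $\mathrm{lock}(g)$ for some $g\ne g^*$ and plays an action other than $a^*$. By Lemma D.2 and (D.2), the original experiment satisfies
$$\mathbb P(\mathcal E)\ge\tfrac12\cdot0.85-o(1)\ge0.3.$$
Given the instance and the output policy $\hat\pi$, the probability of $\mathcal E$ is at most $1/2$. It therefore exceeds $0.1$ with probability at least $1/2$.

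The performance difference identity gives
$$J^*-J(\hat\pi)=\mathbb E^{\hat\pi}\sum_h\big(V_h^*(x_h)-Q^*(h,x_h,a_h)\big).$$
Every summand is nonnegative, and the last equals $1/2$ on $\mathcal E$. An ordinary episode is active with $Z=1$ with probability $\rho\alpha$. So, with probability at least $1/2$,
$$J^*-J(\hat\pi)>\frac{\rho\alpha}{20}=\frac C{80\,qM}\ge\epsilon.$$
This holds on average over the instances, and hence for at least one of them.

Finally, $T_0=\Theta(MC/\epsilon^2)$. We have $M=\Theta((C/\epsilon)^{1/3})$ in case (a) and $M=\Theta((C/\epsilon)^{1/2})$ in case (b). Together with Lemma D.1, this proves both bounds. ∎
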